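# Learning Efficient Nash Equilibria without Remembering Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pradelski and Young (2012) gave a completely uncoupled rule that selects a welfare-maximizing pure Nash equilibrium, in the sense of stochastic stability, in every finite interdependent game that has a pure equilibrium. Their players store a real-valued benchmark payoff and are tuned to the number of players and the range of payoffs. We show that neither the stored payoff nor this tuning is needed. One family of automata, with $4k+1$ states for a player with $k$ actions, achieves the same selection in all such games. In interdependent games without a pure equilibrium it selects the most efficient of the profiles that are closest to equilibrium. A variant with $7k+1$ states reproduces both selection criteria of Pradelski and Young. These rules are slow, and necessarily so. In $2\times2$ games, a time-homogeneous rule with boundedly many moods and at most one stored payoff needs worst-case time exponential in a power of $1/\Delta$ to settle within $\Delta$ of the best equilibrium welfare. For such rules and games, $\Theta(\log\log(1/\Delta))$ bits of mood are necessary and sufficient for polynomial time.

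JEL: C72, C73

## 1. Learning equilibrium with very small agents

The components of a distributed system are often simple devices. A radio choosing a channel may observe nothing except its own performance, and may have only a few bits in which to record its past. Can a population of such devices find a Nash equilibrium? Can it find the best one? How much must each device remember, and what does a small memory cost in time?

A learning rule is *completely uncoupled* if each player uses only his own actions and payoffs. Young (2009) showed that such a rule can keep play at a pure equilibrium most of the time, provided that one exists and the game is *interdependent*. This means, roughly, that every group of players can affect someone outside the group. Pradelski and Young (2012) refined the rule so that it selects an equilibrium with the largest sum of payoffs. When there is no pure equilibrium, their rule maximizes a linear combination of welfare and stability.

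In both rules a player carries a mood, a benchmark action and a benchmark payoff. The last item does much of the work. It tells the player whether an experiment has succeeded and whether someone else has moved. It is also a real number that must be stored and compared exactly, so no fixed number of bits implements these rules for all payoff functions, even in $2\times 2$ games.

The main result of this paper is that the benchmark payoff can be dropped. Our players keep one of five moods and one action. Each payoff is used once, to bias a coin, and is then forgotten. Nevertheless, in every finite interdependent game with a pure equilibrium, the stochastically stable states correspond exactly to the welfare-maximizing pure equilibria (theorem 1). The number of states does not depend on the number of players, on the payoffs, on how close two payoffs are, or on the desired frequency of equilibrium play. It is optimal up to a constant factor: a player uses fewer than three bits beyond those needed to name one of his actions.

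The same one-parameter family of rules serves for all games, whereas the acceptance functions in theorem 1 of Pradelski and Young must be fitted to the number of players and the range of payoffs. As in their theorem, how small the noise must be to attain a given frequency depends on the game.

We also address the question of waiting time raised at the end of their paper (theorem 3). Even with a benchmark payoff, a bounded number of moods forces a worst-case wait that is exponential in a power of the inverse welfare gap. A modest number of extra bits removes this obstacle. If the designer knows the action sets and can number the players, there is a rule whose waiting time in interdependent games is optimal up to a factor polynomial in the number of players, the number of actions per player, and the number of digits of accuracy.

## 2. The learning model

We begin with the idea. A player cannot subtract today's payoff $u'$ from yesterday's payoff $u$ if he has forgotten $u$. He can, however, toss a coin yesterday with success probability proportional to $e^{\beta u}$, remember only the result, and toss a coin today with success probability proportional to $e^{-\beta u'}$. Both succeed with probability proportional to $e^{\beta(u-u')}$. When his payoff is steady, double successes occur at a background rate that does not depend on its level. When it fluctuates, and $\beta$ is large, they occur far more often.

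The rule uses this device twice. A very sensitive version detects that someone else is searching. A less sensitive version responds to gains from the player's own experiments. Both are slow, so searchers must keep searching long enough to be noticed. Afterwards they rest, ignoring all disturbances, and this lets the search die out. A resting player occasionally accepts his situation, and is more likely to do so when his payoff is high.

Now for the details. Let $\mathcal G$ be a game with players $N=\{1,\dots,n\}$, finite joint action space $A=\prod_iA_i$, and payoffs $u_i:A\to\mathbb R$. The rule has a common parameter $\theta\ge1$, which will be large. Put

$$\varepsilon=e^{-\theta^5},\qquad \beta=\theta^4,\qquad \sigma=\theta^3,\qquad p(u)=e^{\varphi u-\theta^2}. \tag{1}$$

The *weights* $\varphi$ and $\gamma$ are functions of $\theta$ satisfying

$$0\le\varphi=O(\theta),\qquad 0\le\gamma=O(\theta^2). \tag{2}$$

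The *standard weights* are $\varphi=\theta$ and $\gamma=\theta^2$.

A player is either discontent, or he has a benchmark action $\bar a_i$ and is content, watchful, hopeful or resting. Thus player $i$ has $4|A_i|+1$ states. Below, $u$ is his payoff in the current period. Players randomize independently, and the benchmark is kept unless stated otherwise.

**Content.** The player experiments with probability $\varepsilon$.

- If he does not experiment, he plays $\bar a_i$ and becomes watchful with probability $\varepsilon^2e^{\beta u}$.
- If he experiments, he plays a uniform draw from $A_i$ (possibly $\bar a_i$) and becomes hopeful with probability $\varepsilon e^{\gamma u}$.
- In the remaining cases he stays content.

**Watchful.** He plays $\bar a_i$. He becomes discontent with probability $\varepsilon e^{-\beta u}$, and otherwise content.

**Hopeful.** He plays $\bar a_i$. He becomes discontent with probability $\varepsilon e^{-\gamma u}$, and otherwise content.

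**Discontent.** He plays a uniform draw from $A_i$. With probability $\varepsilon^3e^{2\sigma}$ he starts resting, with this action as his benchmark. Otherwise he stays discontent.

**Resting.** He plays $\bar a_i$. He becomes discontent with probability $\varepsilon^3e^{\sigma}$ and content with probability $\varepsilon^3e^{\sigma}p(u)$. Otherwise he goes on resting.

Each of these expressions is capped at $1/2$, so the rule is defined for all real payoffs. In a given game the caps do not bind once $\theta$ is large. We call this rule *forgetful trial and error learning*.

## 3. Discussion

Moods, the contagion of discontent and the interdependence condition come from Young (2009). The use of log linear acceptance probabilities, whose product records the sum of payoffs, is due to Pradelski and Young (2012), who build on Blume (1993). We keep these ingredients and replace the mechanism by which payoffs are compared.

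The closest later rules retain that mechanism. Marden, Young and Pao (2014) use a benchmark payoff to maximize welfare without regard to equilibrium. Taupin, Leturc and Le Martret (2025) improve the Pradelski–Young rule and extend it to random payoffs. They keep the benchmark payoff and a bound of order $1/n$ on the acceptance exponent, and the version that rounds payoffs into bins has approximate guarantees. The payoff-based log linear rule of Marden and Shamma (2012), for potential games, also recalls past payoffs. Babichenko (2010) finds small automata that reach pure equilibria, but his players know their own payoff functions and observe the others' actions. We know of no earlier completely uncoupled rule that selects efficient equilibria in all interdependent games with a number of states depending only on the player's own action set.

The idea that rare events can substitute for memory is old. It underlies the finite-memory tests of Hellman and Cover (1970) and the probabilistic automata of Freivalds (1981). The resting mood resembles the refractory period in models of excitable media (Greenberg and Hastings, 1978). The difficulty in a game is that the tests interact. One player's experiment is another player's disturbance, false alarms never cease, and nobody can check whether his payoff is still the one he accepted.

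On speed, Hart and Mansour (2010) prove lower bounds exponential in $n$ for uncoupled procedures. Maddux, Ouhamma and Kamgarpour (2024) give finite-time bounds for log linear learning in potential games. Kiremitci, Donmez and Sayin (2026) give finite-time guarantees for optimal equilibrium selection when agents can broadcast a bit in each round. The rules studied here have no such channel.

## 4. Statement of the main result

*Welfare.* The welfare of a profile $a$ is $W(a)=\sum_iu_i(a)$.

*Instability.* Let $S_i(a)=\max_{b\in A_i}u_i(b,a_{-i})-u_i(a)$ and $S(a)=\max_iS_i(a)$. Then $S(a)\ge0$, with equality exactly at the pure Nash equilibria.

*Interdependence.* The game is interdependent if, for each $a\in A$ and each nonempty $J\subsetneq N$, there are $j\notin J$ and $a'_J$ with $u_j(a'_J,a_{-J})\ne u_j(a)$.

*Stochastic stability.* The rule defines a finite Markov chain in which the all-discontent state is accessible from every state. It therefore has a unique stationary distribution $\mu$, which gives the long-run frequencies from any initial state. The stochastically stable states form the smallest set whose $\mu$-probability tends to one as $\theta\to\infty$.

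Let $z_a$ be the state in which everyone is content and the benchmarks form the profile $a$. We write $f\lesssim g$ if $f\le cg$ for all large $\theta$, with $c$ independent of $\theta$. We write $f\asymp g$ if also $g\lesssim f$.

**Theorem 1.** *Let $\mathcal G$ be a finite interdependent game in which all players use forgetful trial and error learning, with weights satisfying (2). As $\theta\to\infty$, we have $\sum_a\mu(z_a)\to1$, and for every $a\in A$*

$$\mu(z_a)\asymp\frac{e^{\varphi W(a)-\gamma S(a)}}{\sum_{a'\in A}e^{\varphi W(a')-\gamma S(a')}}. \tag{3}$$

*In particular, under the standard weights:*

*i) if $\mathcal G$ has a pure Nash equilibrium, the stochastically stable states are exactly those $z_a$ for which $a$ maximizes $W$ among the pure equilibria;*

*ii) if it has none, they are exactly those $z_a$ for which $a$ minimizes $S$ and, subject to this, maximizes $W$.*

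No family of rules with property (i) can use fewer than $|A_i|$ states for player $i$, when everyone has at least two actions. Indeed, each $b\in A_i$ is part of the unique best equilibrium of some interdependent game. Hence for small noise some state must play $b$ with probability above $1/2$, and different actions require different states.

## 5. Examples

**Example 1.** Pradelski and Young consider the following game, which has no pure equilibrium.

| | A | B |
|---|---|---|
| **A** | 30, 30 | 0, 40 |
| **B** | 24, 23 | 10, 20 |

At $AA, AB, BA, BB$ the pairs $(W,S)$ are $(60,10)$, $(40,10)$, $(47,6)$ and $(30,3)$. The standard weights select $BB$, the profile closest to equilibrium. If instead $\varphi=\theta$ and $\gamma=r\theta$, formula (3) selects $AA$ for $r<13/4$, $BA$ for $13/4<r<17/3$, and $BB$ for $r>17/3$.

**Example 2.** For $s,t\in(0,\frac12]$, let $\mathcal G(s,t)$ be the game

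| | A | B |
|---|---|---|
| **A** | ½ + s, ½ | 0, 0 |
| **B** | 0, 0 | ½, ½ + t |

Use the standard weights, and suppose both players are resting at $AA$. The probability that both become content before either becomes discontent is of order $p(\frac12+s)p(\frac12)=e^{-2\theta^2+\theta(1+s)}$. If only one accepts, the other eventually resumes searching, and the first detects this and searches too. If both accept, they stay until a false alarm occurs, which takes on the order of $\varepsilon^{-3}$ periods.

The same holds at $BB$ with $t$ in place of $s$. In agreement with this, (3) shows that the frequencies of the two equilibria have a ratio of order $e^{\theta(s-t)}$. Two nine-state automata thus determine the sign of $s-t$, however small the difference.

## 6. Proof of theorem 1

We remove the two short-lived moods, then remove the periods of search, and finally estimate the stationary distribution of what remains. Throughout, the game is fixed, $\theta$ is large, and $K=|A|$.

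We use the Markov chain tree theorem (Freidlin and Wentzell, 1984, chapter 6; Leighton and Rivest, 1986). Consider a finite chain with off-diagonal transition probabilities or rates $q(x,x')$, in which some state is accessible from all states. Its stationary distribution is unique and proportional to

$$\tau(x)=\sum_{\mathcal T}\ \prod_{(y\to y')\in\mathcal T}q(y,y'), \tag{4}$$

where $\mathcal T$ ranges over the spanning trees directed towards $x$.

**Lemma 1.** *Let $q$ and $q'$ be chains on a fixed finite set, depending on $\theta$, and let $\eta\to0$. Suppose that some state is accessible from all states under $q$, that every nonzero off-diagonal entry of $q$ is $\eta^{o(1)}$, and that $|q-q'|\le\eta$ off the diagonal. Then for large $\theta$ both stationary distributions are unique, and they differ by at most $\eta^{1-o(1)}$.*

**Proof.** Every positive off-diagonal entry of $q$ is eventually positive in $q'$, so (4) applies to both. Corresponding products in (4) differ by at most $\eta^{1-o(1)}$, while $\sum_x\tau(x)=\eta^{o(1)}$. □

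### The slow process

Let $Y$ be the set of states in which nobody is watchful or hopeful. For $y\in Y$, let $X$ be the random profile in which the discontent players choose independently and uniformly and the others play their benchmarks. Put $U_i=u_i(X)$ and $U_i'=u_i(b,X_{-i})$, where $b$ is an independent uniform draw from $A_i$.

The *slow process* is the continuous-time chain $q$ on $Y$ in which one player moves at a time, at the following rates.

- A discontent player starts resting at rate $e^{2\sigma}$, with a uniformly drawn benchmark.
- A resting player becomes discontent at rate $e^\sigma$, and content at rate $e^\sigma E[p(U_i)]$.
- A content player becomes discontent at rate

$$H_i(y)=E[e^{\beta U_i}]\,E[e^{-\beta U_i}]+E[e^{\gamma U_i'}]\,E[e^{-\gamma U_i}]. \tag{5}$$

The all-discontent state is accessible from every state. Let $\pi$ be the stationary distribution.

**Lemma 2.** *We have $\mu(Y)\to1$, and $|\mu(y)-\pi(y)|\le\varepsilon^{1/3}$ for all $y\in Y$ when $\theta$ is large.*

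**Proof.** Assign costs to the rare events of the rule. Each of the following costs 1: experimenting, becoming hopeful after an experiment, and passing from watchful or hopeful to discontent. Becoming watchful costs 2. Any change of mood by a discontent or resting player costs 3. By (1) and (2), an event of cost $c$ has conditional probability $\varepsilon^{c+o(1)}$ whenever it is possible.

The watchful and hopeful moods last one period, and entering either costs 2 in total. So from any state the next state is outside $Y$ with probability at most $\varepsilon^{2-o(1)}$. Hence $\mu(Y)\ge1-\varepsilon^{2-o(1)}$.

Let $Q(y,y')$ be the probability that, starting from $y\in Y$, the next visit to $Y$ is at $y'$. The stationary distribution of $Q$ is $\mu(\cdot\mid Y)$. Except with probability $\varepsilon^{4-o(1)}$, the total cost incurred in the first two periods is at most 3. In that case the process is back in $Y$ within two periods.

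To return at $y'\ne y$, some player must change state, and this costs him 3. Either he is discontent or resting and moves once, or he goes from content to discontent through the watchful or the hopeful mood. No other rare event can then occur before the return. The other players therefore act as in $X$, independently in the two periods. Multiplying the probabilities along each route gives

$$|Q(y,y')-\varepsilon^3q(y,y')|\le\varepsilon^{4-o(1)}\qquad(y'\ne y).$$

The nonzero rates of $q$ have logarithms of size $O(\theta^4)$, so they are $\varepsilon^{o(1)}$. Now apply lemma 1 to $q$ and the rates $\varepsilon^{-3}Q$, with $\eta=\varepsilon^{1/2}$. □

### Cascades

*Calm.* A state in $Y$ is calm if nobody is discontent. We write it as $(C,a)$, where $a$ is the benchmark profile, $C$ is the set of content players, and the others are resting.

*Disturbed.* A content player $i$ is disturbed in state $y$ if $U_i$ is not constant.

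Let $g$ be the least positive difference between two payoffs of the same player. The first term of (5) shows that a disturbed player has $H_i\ge K^{-2}e^{\beta g}$. For an undisturbed player the first term equals 1, so $1\le H_i\le e^{O(\theta^2)}$. In a calm state,

$$H_i=1+\frac1{|A_i|}\sum_{b\in A_i}e^{\gamma(u_i(b,a_{-i})-u_i(a))}\asymp e^{\gamma S_i(a)}. \tag{6}$$

*Cascade.* Fix a calm state $(C,a)$ and a player $i$. Call a set $J\ni i$ *closed* if $u_j(\cdot,a_{-J})$ is constant on $A_J$ for every $j\in C\setminus J$. Make $i$ discontent, and then make disturbed players discontent one at a time until none is left. A player disturbed by a subset of a closed set belongs to that closed set. So the procedure ends at the smallest closed set $J$, whatever the order.

The cascade started by $i$ is the random move

$$(C,a)\ \longrightarrow\ \big(C\setminus J,\ (a'_J,a_{-J})\big),\qquad a'_J\text{ uniform on }A_J.$$

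Note that $J\subseteq C\cup\{i\}$. The key property is that *a cascade does not change the payoff of any player who remains content*.

**Lemma 3.** *Suppose that the slow process leaves a calm state because player $i$ becomes discontent. The distribution of the next calm state is within $O(e^{-\sigma})$ of that given by the cascade started by $i$. The expected time needed to reach it is $O(e^{-2\sigma})$.*

**Proof.** Consider any state that is not calm. If someone is disturbed, he becomes discontent at rate at least $K^{-2}e^{\beta g}$, while all moves not of this kind have total rate $O(e^{2\sigma})$. So with probability $1-O(e^{-\sigma})$ the next jump makes a disturbed player discontent.

If nobody is disturbed, each discontent player moves at rate $e^{2\sigma}$, and all other moves have total rate $O(e^\sigma)$. So with probability $1-O(e^{-\sigma})$ the next jump puts a discontent player to rest at a uniform action. This only shrinks the support of $X$, so nobody becomes disturbed.

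At most $2n$ jumps of these two kinds lead to a calm state, and in the situation of the lemma they carry out the cascade. This proves the first claim. The argument applies from every state that is not calm, so the expected number of jumps before a calm state is $O(1)$. Each holding time on the way has mean at most $e^{-2\sigma}$. □

### The calm states

For calm $x$ and $x'$, let $\nu(x)$ be the total rate of leaving $x$. Let $R(x,x')$ be the probability that the first calm state after leaving $x$ is $x'$, which may equal $x$. Define

$$\omega(C,a)=\prod_{i\in C}p(u_i(a)).$$

**Lemma 4.** *The chain $R$ has a unique stationary distribution $\rho$, and $\rho(x)\asymp\omega(x)$ for every calm $x$.*

**Proof.** Define an idealized chain $R_0$ on the calm states as follows.

- If $C=N$, player $i$ starts a cascade with probability $H_i/\sum_jH_j$.
- If $C\ne N$, each resting player $i$ starts a cascade with probability $1/Z$ and becomes content with probability $p(u_i(a))/Z$. Here $Z=\sum_{j\notin C}(1+p(u_j(a)))$, which lies in $[1,2n]$.

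When $C\neq N$, the chain $R_0$ omits the moves of content players. Their share of $\nu$ is at most $e^{-\sigma+O(\theta^2)}$. Together with lemma 3, this gives $|R-R_0|\le e^{-\sigma/2}$. The nonzero entries of $R_0$, and all values of $\omega$, are at least $e^{-O(\theta^2)}$. By lemma 1 it suffices to prove the assertion for $R_0$.

Call a transition of $R_0$ *easy* if its probability is at least $1/(2nK)$.

**Claim.** *Every state $(\emptyset,a')$ can be reached from every calm state by easy transitions.*

Each possible outcome of a cascade started by a resting player is easy. If $C=\emptyset$, such cascades can change the benchmarks one at a time to any profile. It is therefore enough to show that a nonempty $C$ can be made smaller.

If $C=N$, use a cascade started by a player with the largest $H_i$. Otherwise, interdependence applied to $N\setminus C$ yields $j\in C$ and $a''_{N\setminus C}$ with $u_j(a''_{N\setminus C},a_C)\ne u_j(a)$. Let the resting players start cascades in turn, each ending at his coordinate of $a''$. If none of these cascades removed a player from $C$, the profile would become $(a''_{N\setminus C},a_C)$ with no change in $j$'s payoff, which is a contradiction. This proves the claim.

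Fix a state $x_0$ in which everyone is resting. By the claim there is a tree of easy transitions directed towards $x_0$. Hence $\tau(x_0)\asymp1$. All values of $\tau$ are bounded, so the stationary distribution $\rho_0$ of $R_0$ satisfies $\rho_0(x_0)\asymp1$.

Next, every transition satisfies

$$R_0(x,x')\le\omega(x')/\omega(x). \tag{7}$$

For an acceptance by $i$, the right side is $p(u_i(a))$. A cascade deletes some factors of $\omega$, each at most 1, and leaves the other factors unchanged. In that case the right side is at least 1.

Every tree directed towards $x$ contains a path from $x_0$ to $x$. Multiplying (7) along this path, and bounding the other edges by 1, gives $\tau(x)\lesssim\omega(x)$. Hence $\rho_0(x)\lesssim\omega(x)$.

Conversely, let $x=(C,a)$. Go from $x_0$ to $(\emptyset,a)$ by easy transitions, and then let the members of $C$ accept one by one. This path has probability $\gtrsim\omega(x)$. By stationarity, $\rho_0(x)\gtrsim\rho_0(x_0)\,\omega(x)\asymp\omega(x)$. □

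We can now complete the proof of theorem 1. Per step of $R$, the slow process spends average time $\rho(x)/\nu(x)$ in the calm state $x$. By lemma 3 it spends average time $O(e^{-2\sigma})$ outside the calm states. The distribution $\pi$ is proportional to these times.

If someone is resting in $x$, then $\nu(x)\ge e^\sigma$, so the time in $x$ is at most $e^{-\sigma}$. For $x=z_a=(N,a)$, lemma 4 and (6) give

$$\frac{\rho(z_a)}{\nu(z_a)}\asymp e^{-n\theta^2+\varphi W(a)-\gamma S(a)}. \tag{8}$$

This is at least $e^{-O(\theta^2)}$, which dominates $e^{-\sigma}$. Hence $\sum_a\pi(z_a)\to1$, and (3) holds for $\pi$. The right side of (3) is also at least $e^{-O(\theta^2)}$, so lemma 2 transfers both statements to $\mu$.

Under the standard weights the exponent in (3) is $\theta W(a)-\theta^2S(a)$. The right side of (3) then stays bounded away from zero if $a$ minimizes $S$ and, subject to this, maximizes $W$. Otherwise it tends to zero. This gives (i) and (ii). □

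## 7. The welfare/stability trade-off

Fix $\varphi_1,\gamma_1>0$. With weights $\varphi_1\theta$ and $\gamma_1\theta$, theorem 1 selects the maximizers of $\varphi_1W-\gamma_1S$ in every interdependent game. The rule of Pradelski and Young applies this criterion only when there is no pure equilibrium. Three more moods reproduce that behavior.

Take $\varphi=\varphi_1\theta$, $\gamma=\theta^2$ and $\Lambda=e^{\theta^{3/2}}$. A hopeful player who would have become discontent now becomes *restless* instead, and keeps his benchmark. The restless mood has its own watchful and hopeful moods. These three moods follow the rules of section 2, with restless in place of content and with two changes. First, $\gamma$ is replaced by $\gamma_1\theta$. Second, the probability of passing from the new hopeful mood to discontent is multiplied by $\Lambda$. Player $i$ now has $7|A_i|+1$ states.

**Theorem 2.** *Let all players use this variant in a finite interdependent game. The profiles whose long-run frequency does not vanish as $\theta\to\infty$ are:*

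*i) the pure equilibria of greatest welfare, if a pure equilibrium exists;*

*ii) the maximizers of $\varphi_1W-\gamma_1S$, otherwise.*

**Proof.** The costs in lemma 2 are unchanged, because $\Lambda=\varepsilon^{o(1)}$. In the resulting slow process, a content player becomes discontent at the rate given by the first term of (5), and restless at the rate given by the second. A restless player becomes discontent at a rate equal to the first term plus $\Lambda$ times the second, the latter evaluated with weight $\gamma_1\theta$. In a calm state these three rates are respectively of order

$$1,\qquad e^{\theta^2S_i(a)},\qquad \Lambda e^{\gamma_1\theta S_i(a)}. \tag{9}$$

Let $C$ now consist of the content and the restless players, and apply the term "disturbed" to both. A calm state also records who is restless. Lemma 3 holds as before: a disturbed player becomes discontent at rate at least $K^{-2}e^{\beta g}$, and every other move by a member of $C$ has rate at most $e^{O(\theta^2)}$.

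When $C=N$, the chain $R_0$ chooses among at most $2n$ moves in proportion to their rates. Each move starts a cascade or makes a content player restless. Moves of the second kind preserve $\omega$, so (7) still holds. At most $n$ of them can occur in succession, so following the most likely move leads to a cascade by easy transitions, and the claim still holds. The proof of lemma 4 therefore gives $\rho(x)\lesssim\omega(x)$ for every calm $x$, and $\rho(x)\asymp\omega(x)$ when nobody is restless.

Let $t(a)$ be the sum of $\rho(x)/\nu(x)$ over the calm states with $C=N$ and profile $a$.

Suppose that $S(a)=0$. By (9), $\nu\gtrsim1$ at all of these states, and $\nu(z_a)\asymp1$. Hence $t(a)\asymp\omega(z_a)$.

Suppose that $S(a)>0$. A player with $S_i(a)=S(a)$ moves at rate $\gtrsim\Lambda e^{\gamma_1\theta S(a)}$, whether he is content or restless. This bounds $t(a)$ from above. For a lower bound, let $x^*$ be the state in which exactly the players with $S_i(a)>0$ are restless. While any such player is content, his rate of becoming restless dominates all rates of size $e^{O(\theta^{3/2})}$. So $x^*$ is reached from $z_a$ in a fixed number of steps with probability tending to one. Thus $\rho(x^*)\asymp\omega(z_a)$, and (9) gives $\nu(x^*)\asymp\Lambda e^{\gamma_1\theta S(a)}$. Altogether,

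$$t(a)\asymp e^{-n\theta^2+\theta(\varphi_1W(a)-\gamma_1S(a))}\times\begin{cases}1&\text{if }S(a)=0,\\ \Lambda^{-1}&\text{if }S(a)>0.\end{cases}$$

As before, these times dominate the time spent in all other states. Since $\Lambda$ grows faster than $e^{c\theta}$ for every $c$, both conclusions follow. □

## 8. Memory and waiting time

The rules above are very slow. To see how much of this is unavoidable, we consider a class that contains both them and the rule of Pradelski and Young. Fix action sets with $n\ge2$ and $|A_i|\ge2$ for all $i$. Let $k=\max_i|A_i|$ and $K=|A|$, let payoffs lie in $[0,1]$, and fix $\Delta,\delta\in(0,\frac14]$.

*Rule with $m$ moods.* A player's state consists of one of $m$ moods, a benchmark action and a benchmark payoff in $[0,1]$. The distribution of his action depends on his state. The distribution of his next state depends on his state, action and payoff. These distributions do not depend on time, and players randomize independently. The benchmark payoff can only be kept or replaced by the current payoff. The rule may differ among players and may be designed for the given action sets, $\Delta$ and $\delta$.

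*$\Delta$-optimal.* Let $a^*$ minimize $S$ and, subject to this, maximize $W$. A profile $a$ is $\Delta$-optimal if $W(a)\ge W(a^*)-\Delta$ and $S(a)\le S(a^*)+\Delta$, and if moreover $S(a)=0$ whenever $S(a^*)=0$. Thus it is an exact pure equilibrium whenever one exists.

*Waiting time.* A rule *learns in time $T$* if, in every interdependent game on $A$ and from every initial state, the expected fraction of the periods $T+1,\dots,2T$ in which play is $\Delta$-optimal is at least $1-\delta$.

**Theorem 3.** *Let $L=\lceil\log_2(n/\Delta)\rceil$.*

*i) There is a rule with $\log m=O(n^2\log K+\log L+\log(1/\delta))$ that learns in time $O(n^5kLK/\delta)$. The implied constants are absolute.*

*ii) Every rule that learns in time $T$ has $T\ge K/(4\delta)$.*

*iii) For $2\times2$ games, every rule with $m$ moods that learns in time $T$ satisfies*

$$\Big\lfloor\frac1{8\Delta}\Big\rfloor\le\big(1+10M^2\ln(160MT)\big)^{5M^2},\qquad M=6m. \tag{10}$$

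For fixed $m$ and small $\Delta$, inequality (10) gives $T\ge\exp(\Delta^{-c})$ for some $c=c(m)>0$. If instead $T$ is polynomial in $1/\Delta$, it gives $m\ge(\log(1/\Delta))^{1/2-o(1)}$. Together with (i), this shows that for $2\times2$ games and fixed $\delta$ the number of bits of mood needed for polynomial time is $\Theta(\log\log(1/\Delta))$.

Part (i) uses actions as messages, as in Hart and Mansour (2010) and, with payoff observations only, Babichenko (2012). Recovery from arbitrary states is studied for uncoupled dynamics by Jaggard et al. (2014). Part (iii) adapts the rounding argument that Dwork and Stockmeyer (1990) used for probabilistic automata.

**Proof of (i).** We first describe a joint program and then explain how it is started. List the profiles as $a^1,\dots,a^K$, and let $h$ be the profile of benchmark actions. The players other than player 1 are *followers*. A follower who is *asleep* plays his benchmark action, and wakes when his payoff differs from his benchmark payoff. Suppose for now that player 1 starts the program when each follower $i$ is asleep with benchmark payoff $u_i(h)$.

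*Step 1: a common clock.* There are $n-1$ stages of $6K$ periods each. Let $J$ be the set of players who know the time at the start of stage $j$. Initially $J=\{1\}$. For each $s\le K$, the members of $J$ play $a^s_J$ in periods $s$, $2K+2s$ and $4K+s+j$ of the stage. They play $h_J$ otherwise. The outsiders play $h_{-J}$ throughout the stage.

Consider an outsider $i$ for whom $u_i(a^s_J,h_{-J})\ne u_i(h)$ for some $s$, and take the least such $s$. He wakes in period $s$, keeps his benchmark payoff, and ignores the next $K$ periods. His payoff next differs from the benchmark $2K+s$ periods after he woke. This tells him $s$, and hence the position within the stage. The first difference after period $4K$ then tells him $j$, and he joins $J$ for the next stage. By interdependence such an outsider exists whenever $J\ne N$. So everyone knows the time after the last stage.

*Step 2: slow announcements.* Any designated player can now send a bit to everyone in at most $nK$ periods. All play $h$ and store their payoffs. They then make $n-1$ passes through the list, in which *informed* players play their coordinates of $a^s$ and the others play $h$. Initially the sender is informed if his bit is 1, and nobody else is informed. A player who sees a payoff other than the stored one becomes informed at the end of that pass. If the bit is 0, nobody is ever informed. If it is 1, interdependence implies that everyone is informed at the end.

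*Step 3: fast announcements.* For each ordered pair $i\ne j$, the players go through all $(a,b)\in A\times A_i$, playing $a$ and then $(b,a_{-i})$. Player $j$ notes the first case in which his two payoffs differ. Using step 2, he announces this case, or that there is none. Everyone stores the result.

Such a case is a *link* from $i$ to $j$. It lets $i$ send $j$ a bit in two periods, by choosing whether to switch to $b$. Every nonempty $J\subsetneq N$ has an outgoing link: make the change supplied by interdependence one coordinate at a time, and some step changes the outsider's payoff. So the links form a strongly connected graph that everyone knows. Relaying along a spanning tree now announces a bit in at most $2n$ periods. This step takes $O(n^2(kK+nK\log K))$ periods.

*Step 4: search.* The integers $s_i(a)=\lceil2^LS_i(a)\rceil$ and $v_i(a)=\lfloor2^Lu_i(a)\rfloor$ have $L+1$ binary digits. Player $i$ obtains any digit of $v_i(a)$ when $a$ is played. To obtain a digit of $s_i(a)$, he runs through his actions against $a_{-i}$, keeping the largest payoff as his benchmark, and then $a$ is played. Thus any digit can be announced in $O(k+n)$ periods.

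Two profiles can be compared with $O(nL)$ such announcements and $O(\log(nL))$ working bits. The maxima $\max_is_i$ are found and compared by pairwise comparisons, starting from the leading digit. The sign of the difference between the sums $\sum_iv_i$ is found starting from the last digit, with a carry in $[-n,n]$.

The players scan the list, keeping the best profile so far. They obtain a profile $\hat a$ that minimizes $\max_is_i$ and, subject to this, maximizes $\sum_iv_i$. The profile $a^*$ also minimizes $\max_is_i=\lceil 2^LS\rceil$, and $n2^{-L}\le\Delta$. Hence $\hat a$ is $\Delta$-optimal. All players adopt their coordinates of $\hat a$ as benchmark actions, and the program ends. Its length is at most some $V=O(n^4kLK)$.

*Step 5: arbitrary initial states.* Put $\ell=n(V+2)$ and $P=\max\{V+2\ell,\lceil V/\delta\rceil\}$. Player 1 keeps a cyclic clock of length $P$. He is *active* in the first $V$ periods of each cycle, when he runs the program. Outside the program he plays his benchmark action.

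A follower is active from the period after he wakes until he finishes the program or $V$ periods have passed. If his data are inconsistent, he plays his benchmark action until the time is up. He is then *deaf* for $\ell$ periods, during which he plays his benchmark action and stores each payoff. After that he is asleep. Working memory is cleared whenever a player becomes active.

Consider the first $\ell$ periods of a complete inactive stretch of player 1. Within them, each follower is active during at most one interval, of length at most $V$. The remaining periods number at least $2n$ and form at most $n$ intervals. So there are two consecutive periods in which nobody is active.

The same profile $h$ is played in both of these periods. After the first, every follower's benchmark payoff is $u_i(h)$: a deaf follower has just stored it, and a sleeping one has not woken. By induction nobody wakes until player 1 starts again, and by then every follower is asleep.

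Hence the program starts correctly within $2P$ periods, and it does so in every later cycle. In each such cycle $\hat a$ is played in all but at most $V\le\delta P$ periods. We may therefore take $T=2P=O(n^5kLK/\delta)$. The mood holds the links, which need $O(n^2\log K)$ bits, and a bounded number of counters and indices of $O(\log P)$ bits each. □

**Proof of (ii).** Let $\mathcal G_0$ be a common-payoff game with distinct payoffs, in which $a^0$ pays $1/2$ and every other profile pays less than $1/4$. For $a\ne a^0$, obtain $\mathcal G_a$ by raising the payoff at $a$ to 1. These games are interdependent, and their only $\Delta$-optimal profiles are $a^0$ and $a$ respectively.

Run the rule in $\mathcal G_0$ for $T$ periods, and let $z$ be the resulting random state. Apply the guarantee at the original state and again at $z$. It follows that the $2T$ periods after $z$ contain at most $2\delta T$ plays other than $a^0$ in expectation. So some $a\ne a^0$ is played during these periods with probability at most $2\delta T/(K-1)$.

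Started from $z$, the processes in $\mathcal G_0$ and $\mathcal G_a$ agree until $a$ is first played. In $\mathcal G_a$ this must happen within $2T$ periods with probability at least $1-\delta$. Hence $T\ge(1-\delta)(K-1)/(2\delta)\ge K/(4\delta)$. □

**Proof of (iii).** Use the interdependent games $\mathcal G(s,t)$ of example 2. Each player receives only three payoffs, which we label $AA$, $BB$ and "off-diagonal". Restrict his benchmark payoff to these values. This gives him a closed set of $M=6m$ states.

Player 1 is then described by a table of at most $5M^2$ probabilities: those of each action given his state, and those of each next state given his state and the profile played. This table depends on $s$ only. Player 2's table depends on $t$ only.

Modify the rule so that each of the four draws in a period (two actions and two next states) is replaced by a uniform draw with probability $\eta=1/(160T)$. The modified and original processes can be coupled to agree for $2T$ periods with probability at least $19/20$. Start both from the stationary distribution of the modified process. If $|s-t|>\Delta$, the guarantee implies that the modified process plays the better equilibrium with stationary probability at least $3/4-1/20=0.7$.

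Every entry of the modified table lies in $[\eta/M,1]$. Divide the range of its logarithm into intervals of length $\xi=1/(10M^2)$, and classify tables by the intervals containing their entries. The number of classes is at most the right side of (10).

There are $\lfloor1/(8\Delta)\rfloor$ positive multiples of $4\Delta$ in $(0,\frac12]$. If (10) fails, two of them, $s<s'$, give player 1 tables in the same class. Let $t=(s+s')/2$. The one-period transition probabilities in $\mathcal G(s,t)$ and $\mathcal G(s',t)$ differ by a factor of at most $e^{2\xi}$. Each tree in (4) has $M^2-1$ edges, so the stationary probabilities of each state differ by a factor of at most $e^{4\xi(M^2-1)}$.

The stationary probabilities of playing $AA$ therefore differ by a factor of at most $e^{4\xi M^2}<3/2$. But this probability is at most $0.3$ in $\mathcal G(s,t)$ and at least $0.7$ in $\mathcal G(s',t)$, which is a contradiction. □

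## 9. Concluding remarks

Efficient equilibrium selection in interdependent games does not require an aspiration level. A player needs to hold one action and one of five moods, because the comparisons of payoffs can be carried out by the transition probabilities. The price of so small a memory is time, and theorem 3 shows that restoring the benchmark payoff does not by itself avoid that price.

Several questions remain. We do not know whether five moods is the minimum. Our rule uses several separated scales with a common parameter, and we have assumed that payoffs are observed without noise. The bounds in theorem 3 concern the worst case, so they leave open whether moderate noise gives fast learning in particular classes of games, as Pradelski and Young suggest it may. Finally, the fast rule in theorem 3 is an engineered protocol for numbered players. It would be useful to have an equally fast rule that is anonymous and as simple as the one in section 2.
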